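# A note on the price of conditioning on the design in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare conditional and unconditional minimax risks for a linear functional of a regression function, with Gaussian errors and absolute error loss. The regression function ranges over an arbitrary uniformly bounded convex class. The design distribution is known only to be at least $a$ times a given probability measure, where $0<a<1$. For every $\epsilon>0$, the unconditional risk of a linear smoother with $n$ observations can be matched conditionally, up to a constant, with of order $n^{1+\epsilon}$ observations. For an arbitrary estimator, of order $n^2\log^2n$ observations suffice, at the cost of a factor $n^\epsilon$ in the risk. This factor can be replaced by a constant if the class is symmetric and $a<1/2$. The exponent 2 is best possible. In particular, linear smoothers, which are nearly minimax given the design, can unconditionally be beaten by a power of $n$.

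*Key words:* conditional inference, convex class, linear smoother, minimax risk, overlap, random design, unconditional properties.

## Introduction

Regression smoothers are usually analysed conditionally on the predictors (Ruppert and Wand 1994). Glad (1998b) analysed the parametrically guided Nadaraya–Watson estimator of Glad (1998a) without conditioning, with a fixed and with an estimated start, and recovered the conditional leading terms. Behind this finding about one estimator lies a question about all of them. How much accuracy is lost by insisting on guarantees that hold for the design actually observed?

For a linear functional over a convex class, the conditional problem is well understood: a linear smoother is nearly minimax, and its risk is given by a modulus of continuity (Donoho 1994, Armstrong and Kolesár 2021). When the design distribution is known, conditioning can be ruinous (Robins and Ritov 1997). For instance, let the design be uniform on $[0,1]$ and let $m$ be continuous with $|m|\le1$. The mean response then estimates $\int m$ at rate $n^{-1/2}$, while no estimator has worst-case conditional risk tending to zero.

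When the design distribution is unknown, unconditional lower bounds have been found class by class, for example for Hölder classes (Robins et al. 2009) and finite predictor spaces (Ma et al. 2022). Armstrong and Kolesár (2021) observe that, for treatment effects, the two analyses need essentially the same smoothness to reach the rate $n^{-1/2}$. We know of no comparison that holds for general classes.

This note gives such a comparison. We assume Gaussian errors, a uniformly bounded convex class, and nothing about the design except the overlap condition $P\ge a\mu$, with $0<a<1$. Write the optimal conditional rate, the optimal unconditional rate of linear smoothers, and the optimal unconditional rate as $n^{-\alpha_C}$, $n^{-\alpha_{\rm lin}}$ and $n^{-\alpha_U}$. Then
$$\alpha_C=\alpha_{\rm lin}\le\alpha_U\le2\alpha_C ,$$
and the factor 2 cannot be lowered. The underlying inequalities are finite sample ones, with constants that do not depend on the dimension or on the shape of the class.

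Section 1 treats linear smoothers, which include guided estimators with a fixed start. Section 2 treats arbitrary estimators, which include those with an estimated start. Section 3 shows that the factor 2 is approached by a local average whose window is chosen by a pilot estimate.

The proofs borrow the Chebyshev moment matching of Poisson mixtures from Wu and Yang (2019), also used by Ma et al. (2022), and the decomposition of Hoeffding (1948). A related theme is the polynomial equivalence of adaptive and oblivious adversaries in Blanc and Valiant (2024). There the adversary corrupts the sample, whereas here the regression function itself is chosen after the design is seen.

## 1 Linear smoothers

We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, where $X_i$ has distribution $P$ on a standard Borel space $\mathcal X$ and
$$Y_i=m(X_i)+\sigma\varepsilon_i .$$
The $\varepsilon_i$ are standard normal and independent of the design $X=(X_1,\dots,X_n)$, and $\sigma>0$ is known. The quantity to be estimated is $Lm$, for example a point value, a derivative or an average of $m$.

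**Condition 1** *Let $\mu$ be a known probability measure on $\mathcal X$, and let $0<a<1$.*

1. *The design distribution belongs to $\mathcal P=\{P:P\ge a\mu\}$.*
2. *The regression function belongs to a known convex set $F$ of measurable functions, all bounded by $B$ in absolute value.*
3. *$L$ is linear, and $\Delta=\sup_{m,m'\in F}(Lm-Lm')$ is positive and finite.*
4. *There is a countable $F_0\subset F$ such that, for any points $x_1,\dots,x_j$, the vectors $(Lm,m(x_1),\dots,m(x_j))$ with $m\in F_0$ are dense among those with $m\in F$.*

The last item only serves to ensure measurability. For an estimator $T$, let $R(T,m\mid X)=\mathrm E(|T-Lm|\mid X)$. The unconditional and conditional minimax risks are
$$U_n=\inf_T\sup_{P\in\mathcal P}\ \sup_{m\in F}\ \mathrm E_P\,R(T,m\mid X),\qquad 
C_n=\inf_T\sup_{P\in\mathcal P}\ \mathrm E_P\sup_{m\in F}R(T,m\mid X).$$

Let $U_n^{\rm lin}$ be defined as $U_n$, with $T$ restricted to linear smoothers
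$$T=w_0(X)+\sum_{i=1}^nw_i(X)Y_i .$$
The weights may depend on the design in any way. Local polynomials, splines, matching estimators and the guided Nadaraya–Watson estimator with a fixed start $m_0$ are all of this form. Note also that $F=\{m_0r\}$ is convex whenever the correction factor $r$ ranges over a convex class.

Throughout, $n\ge2$ and $k\ge1$ are integers. The letter $K$ denotes constants that depend only on $a$, $B/\sigma$ and $k$, and may change from line to line. The phrase "$n$ large" has the same dependence. Since $U_n$ and $U_n^{\rm lin}$ are non-increasing, Theorems 1 and 2 need only be proved for $n$ large.

**Theorem 1** *Under Condition 1, $U_n^{\rm lin}\le4C_n$. Conversely, for every $k$,*
$$C_M\le K\,U_n^{\rm lin}\qquad\text{whenever }M\ge Kn^{1+1/k}\log^2n .$$

The proof rests on three lemmas, which are used again in Section 2. For a finite configuration $x$ of points, counted with multiplicity, put $\|g\|_x^2=\sum_{z\in x}g(z)^2$ and
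$$\omega(x)=\sup\{Lm-Lm':m,m'\in F,\ \|m-m'\|_x\le\sigma\}.$$
Adding points can only decrease $\omega$. Part (i) of the first lemma is a form of the theorem of Donoho (1994).

**Lemma 1**

*(i) $U_n\le\min(C_n,U_n^{\rm lin})$, and $\max(C_n,U_n^{\rm lin})\le\sup_{P\in\mathcal P}\mathrm E_P\,\omega(X)\le4C_n$.*

*(ii) $\Delta\le K\sqrt n\,U_n$.*

*(iii) Let $W$ be a Poisson process with mean measure $M_0\mu$, where $M_0\ge n$. If $\Pr(\omega(W)>t)\le1/2$, then $C_M\le t+KU_n$ for $M\ge KM_0\log n$.*

**Proof** The first inequality in (i) is immediate. If $\|m-m'\|_X\le\sigma$, the two conditional laws of the responses are at total variation distance at most $0.4$. Hence
$$R(T,m\mid X)+R(T,m'\mid X)\ge0.6\,|Lm-Lm'| ,$$
which gives the last inequality in (i). Replace $m'$ by $m+\theta(m'-m)$, with $\theta=\min\{1,\sigma/(2B\sqrt n)\}$. The bound then holds for every design, and (ii) follows.

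For the middle inequality in (i), fix $x$ and write $m(x)$ for the vector of values. The function
$$y\mapsto\sup\{Lm-Lm':|m(x)-m'(x)-y|\le\sigma\}$$
is concave and finite near $0$, so it has a supergradient $w$ at $0$. Take $y=m(x)-m'(x)-\sigma w/|w|$, with any unit vector in place of $w/|w|$ if $w=0$. This shows that $Lm-w\cdot m(x)$ ranges over an interval of length at most $\omega(x)-\sigma|w|$. With $w_0$ its midpoint, the smoother $w_0+w\cdot Y$ has absolute conditional bias plus standard deviation at most $\omega(x)$. Rational approximation of $(w_0,w)$ gives a measurable choice with arbitrarily small loss.

For (iii), let $\kappa=\lceil\log_2n\rceil$ and $M\ge4\kappa M_0/a$. A sample of size $M$ from $P\in\mathcal P$ contains a binomial $(M,a)$ number of independent draws from $\mu$. By Chernoff's bounds, it can be coupled to contain $\kappa$ independent copies of $W$, except with probability $K/n$. Therefore $\mathrm E_P\,\omega\le t+(2^{-\kappa}+K/n)\Delta$, and (i) and (ii) give the claim. $\square$

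The second lemma allows the regression function to depend on part of a point set from which the design is then drawn.

**Lemma 2** *Let $a<f<1$, with $f$ depending only on $a$, and let $n$ be large. There are a number $H$, with $4n\le H\le Kn\log n$, and a randomised rule with the following properties. The rule turns a finite configuration $Z$ into an $n$-tuple $X^*$ of its points, or else fails.*

*(i) Each point of $Z$ occurs in $X^*$ at most $r$ times, where $r$ is independent of $Z$, $\mathrm Er=4n/H$ and $\mathrm Er^{k+1}\le K\log^{k+1}n$.*

*(ii) Let $Z=Z'+Z''$, where $Z'$ and $Z''$ are independent Poisson processes with mean measures $(1-f')H\mu$ and $f'H\mu$, and $f\le f'\le1$. Let $m$ be a measurable function of $Z'$, with values in the convex hull of finitely many members of $F$. Then $(m,X^*)$ can be coupled with a random $P\in\mathcal P$ and a tuple $X$ so that, given $(m,P)$, $X$ is an independent sample from $P$, and $\Pr(X\ne X^*)\le1/n$.*

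**Proof** Choose $0<\gamma\le1/2$ with $e^{-3\gamma}f>a$. Put $D=\lceil3\log_2n\rceil$ and $I=[\gamma^2/(11D),\,D/11]$. By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree at most $D$ satisfies
$$|q(0)|\le\Big(\frac{1+\gamma/D}{1-\gamma/D}\Big)^D\max_I|q|\le e^{3\gamma}\max_I|q| .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda=\lambda^+-\lambda^-$ on $I$, of total variation at most $e^{3\gamma}$, with $\int q\,d\lambda=q(0)$ for all such $q$. Put $b=1/\lambda^+(I)\ge e^{-3\gamma}$ and
$$\Pi(d\tau)=b\,\tau^{-1}\lambda^+(d\tau),\qquad\Pi'(d\tau)=b\,\tau^{-1}\lambda^-(d\tau).$$
Then $\int\tau\,d\Pi=1=b+\int\tau\,d\Pi'$. Add an atom at $0$ to $\Pi$ so that its total mass is $11D/\gamma^2$, and set $H=44nD/\gamma^2$.

The rule is as follows. Give the points of $Z$ independent weights $\tau$ from the normalised $\Pi$, and replace each point by a Poisson$(\tau)$ number of copies. Order all copies at random and keep the first $n$. The rule fails if there are fewer than $n$ copies. Part (i) is then clear.

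For (ii), the points of $Z''$ with exactly $j\ge1$ copies form independent Poisson processes with mean measures $4nf'\nu_j\mu$, where
$$\nu_j=\int e^{-\tau}\frac{\tau^j}{j!}\,\Pi(d\tau).$$
Replace the copies of $Z''$ by a Poisson process with the random mean measure $4nf'b\mu+\sum\tau\delta_z$. Here the pairs $(z,\tau)$ form a new Poisson process with mean measure $4nf'\mu\otimes\Pi'$. The replacement has the same description as the original, with $\nu_j$ changed to $\nu_j'$, where
$$\nu_j-\nu_j'=\frac b{j!}\int e^{-\tau}\tau^{j-1}\,(\lambda-\delta_0)(d\tau).$$
Expand the exponential. The moments of $\lambda-\delta_0$ up to order $D$ vanish, and $b|\lambda|(I)\le2$. Hence
$$\sum_{j\ge1}|\nu_j-\nu_j'|\le2\sum_{i>D}\frac{(2D/11)^i}{i!}\le2\sum_{i>D}2^{-i}\le2n^{-3}.$$
The original and the replacement can thus be coupled to agree except with probability $8n^{-2}$. This is done independently of $Z'$ and its copies, so $m$ is unaffected.

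After the replacement, and given all weighted points, the copies form a Poisson process with a mean measure $\Lambda\ge4nfb\mu$. The total mass $|\Lambda|$ is a constant plus a compound Poisson variable with jumps at most $D$. Its mean is $4n$ and its variance is at most $4nD$. Since $fb/a\ge e^{-3\gamma}f/a>1$, Bernstein's inequality gives
$$2n\le|\Lambda|\le4nfb/a$$
except with probability $2e^{-n/(KD)}$.

On this event $P=\Lambda/|\Lambda|$ belongs to $\mathcal P$. Except with probability $e^{-n/4}$ there are at least $n$ copies, and the first $n$ are then an independent sample from $P$. If the bounds on $|\Lambda|$ fail, take $P=\mu$. In either exceptional case, draw $X$ afresh from $P$. $\square$

We use Lemma 2 in the following way. Suppose that a non-negative loss has expectation at most $\rho$ for every $P\in\mathcal P$ and $m\in F$. Let $m$ be random as in (ii), and evaluate the loss at the design $X^*$, with responses $m(X^*)+\sigma\varepsilon$. By Markov's inequality, for every $G>0$,
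$$\Pr(\text{the rule fails, or the loss exceeds }G\rho)\le1/G+1/n. \tag{1}$$

We next build functions that are nearly invisible on the design. Let $J\ge k$ depend only on $a$ and $k$, and let $R\ge100J$ be an integer. Let $Z_1,\dots,Z_R$ be independent Poisson processes with mean measure $(H/J)\mu$, and put
$$Z=Z_1+\dots+Z_J,\qquad W=Z_1+\dots+Z_R .$$
Let $X^*$ be obtained from $Z$ by the rule of Lemma 2. Sums over $X^*$ are taken to be zero if the rule fails.

Suppose that $t>0$ satisfies
$$\Pr(\omega(W)>t)>1/2. \tag{2}$$
By convexity and Condition 1.4, there are finitely many pairs $m,m'\in F$ with $Lm-Lm'=t$ such that, with some probability $p>1/2$, one of them has $\|m-m'\|_W\le\sigma$. Let $(u^+,u^-)$ be the first such pair. If there is none, let $u^+=u^-$ be a fixed member of $F$. Put $u=u^+-u^-$. Then $\|u\|_W\le\sigma$, and $Lu/t$ is an indicator with mean $p$.

For a square integrable function $\xi$ of $W$, write
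$$\xi_S=\mathrm E(\xi\mid Z_j,\ j\in S),\qquad\xi^A=\sum_{S\subset A}(-1)^{|A\setminus S|}\xi_S .$$
The Hoeffding components $\xi^A$ are orthogonal, and by symmetry their norms depend only on $|A|$. Therefore
$$\mathrm E(\xi^A)^2\le\binom R{|A|}^{-1}\mathrm E\xi^2,\qquad\mathrm{Var}(\xi_S)\le\frac{|S|}R\,\mathrm{Var}(\xi). \tag{3}$$
We apply this notation pointwise to $u^+$, $u^-$ and $u$. Each $u_S^\pm$ is a finite convex combination of members of $F$, and so belongs to $F$. By Jensen's inequality and symmetry,
$$\mathrm E\|u_S\|_{Z_j}^2\le\mathrm E\|u\|_{Z_j}^2\le\sigma^2/R\qquad(j\in S). \tag{4}$$
Finally, with $A$ and $S$ ranging over subsets of $\{1,\dots,J\}$, define
$$v=\sum_{|A|\le k}u^A=\sum_{|S|\le k}c_Su_S,\qquad\text{where }\sum_S|c_S|\le3^J .$$

**Lemma 3** *We have $\mathrm E\|v\|_{X^*}^2\le K\sigma^2(1/R+n/R^k)$ and $\Pr(Lv\ge t/4)\ge0.96$.*

**Proof** Fix $j\le J$ and write
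$$v=\sum_{A\not\ni j,\ |A|<k}\big(u^A+u^{A\cup\{j\}}\big)+\sum_{A\not\ni j,\ |A|=k}u^A .$$
The first sum is a linear combination of functions $u_S$ with $j\in S$, to which (4) applies. The second is independent of $Z_j$, and by (3) its second moment at any fixed point is at most $KB^2/R^k$. Thus
$$\mathrm E\|v\|_{Z_j}^2\le K\sigma^2(1/R+H/R^k).$$
Summing over $j$ and multiplying by $4n/H\le1$ gives the first claim, by Lemma 2(i).

The variable $Lv$ has mean $tp>t/2$. By orthogonality and (3), its variance is at most $t^2J/(4R)\le t^2/400$. Chebyshev's inequality gives the second claim. $\square$

**Proof of Theorem 1** The first assertion is part of Lemma 1. For the second, take
$$f=(1+a)/2,\qquad J=\lceil k/(1-f)\rceil,\qquad R=\lceil n^{1/k}\rceil .$$
Let $T=w_0+w\cdot Y$ have unconditional risk at most $\rho$ for all $P$ and $m$. By Jensen's inequality and the symmetry of the errors,
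$$\mathrm E_P|w_0(X)+w(X)\cdot m(X)-Lm|\le\rho,\qquad\mathrm E_P\,\sigma|w(X)|\le2\rho .$$

Suppose that (2) holds. If $|S|\le k$, the functions $u_S^\pm$ depend on at most a fraction $1-f$ of the blocks of $Z$, so (1) applies to each of them. Take $G=100\cdot2^J$ and use a union bound. For $n$ large, with probability at least $0.9$,
$$|w(X^*)\cdot u_S(X^*)-Lu_S|\le2G\rho\quad\text{for all }|S|\le k,\qquad\sigma|w(X^*)|\le2G\rho .$$
On this event, linearity gives
$$Lv\le2G\rho\,\big(3^J+\|v\|_{X^*}/\sigma\big).$$
By Lemma 3, with probability at least $0.8$ we have both $\|v\|_{X^*}\le K\sigma$ and $Lv\ge t/4$. Hence $t\le K\rho$.

It follows that $\Pr(\omega(W)>K\rho)\le1/2$ for a suitable $K$. The process $W$ has $M_0=RH/J\le Kn^{1+1/k}\log n$ expected points, and Lemma 1(iii) completes the proof. $\square$

So no choice of kernel, bandwidth, degree or fixed start turns averaging over the design into a polynomial gain in worst-case risk. Up to arbitrarily small powers of $n$, the conditionally optimal weights are also unconditionally optimal among linear smoothers.

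## 2 Arbitrary estimators

Once the start, or any other ingredient of the smoother, is estimated from the responses, the errors for the functions $u_S$ can no longer be added. We must instead compare the laws of entire samples.

**Theorem 2** *Assume Condition 1, and let $M\ge Kn^2\log^2n$.*

*(i) If $F=-F$ and $a<1/2$, then $C_M\le KU_n$.*

*(ii) In general, for every $k$, $C_M\le Kn^{1/k}U_n$.*

**Proof** Let $T$ have unconditional risk at most $\rho$ for all $P$ and $m$. Use the construction of Section 1 with $R=\lceil K_1n\rceil$, where $K_1$ is a large constant, so that $M_0\le Kn^2\log n$. By Lemma 1(iii), it suffices to show that (2) implies $t\le K\rho$ in case (i), and $t\le Kn^{1/k}\rho$ in case (ii).

We shall use the fact that two normal vectors with covariance $\sigma^2I$, and with means at distance $d$, can be coupled to agree except with probability $d/\sigma$.

*Case (i).* Take $f=1/2$, $J=2$ and $k=1$, so that $v=u_{\{1\}}+u_{\{2\}}-u_\emptyset$. Since $F$ is convex and symmetric,
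$$m_1=\tfrac14u_{\{1\}},\qquad m_2=\tfrac14\big(u_\emptyset-u_{\{2\}}\big)$$
belong to $F$. Each depends on only one of the two blocks of $Z$, and $m_1-m_2=v/4$.

By (1), when $T$ is applied to $(X^*,m_j(X^*)+\sigma\varepsilon)$, it lies within $20\rho$ of $Lm_j$ with probability at least $0.9$, for $j=1,2$. By Lemma 3, if $K_1$ is large enough, the two response vectors can be coupled to agree with probability at least $0.9$. Thus $Lv/4\le40\rho$ with probability at least $0.7$. Since $Lv\ge t/4$ with probability at least $0.96$, we get $t\le640\rho$.

*Case (ii).* Take $f=(1+a)/2$ and $\eta=(-1,1)$. We first choose $J\ge k$ and vectors $c_{sj}=(c_{sj}^+,c_{sj}^-)\in[0,\infty)^2$, for $s=0,1$ and $j=1,\dots,J$, with two properties. For each $s$, at least $fJ$ of the vectors vanish. Moreover, for every polynomial $q$ of degree at most $k$,
$$\sum_{j=1}^Jq(c_{0j})=\sum_{j=1}^Jq(c_{1j}+\eta). \tag{5}$$

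To find them, use Lagrange interpolation on the grid $\{A,2A,\dots,(k+1)A\}^2$, where $A$ is a positive integer. This gives $q(\eta)-q(0)=\int q\,d\lambda$ for a signed measure $\lambda$ on the grid. Its weights are rational, sum to zero, and tend to zero as $A\to\infty$. The measures $\delta_0+\lambda^+$ and $\delta_\eta+\lambda^-$ therefore have the same moments up to order $k$. For large $A$ their common mass is at most $1/f$. After normalisation, both are uniform distributions on lists of $J$ points, for a suitable $J$. Take the first list as the $c_{0j}$ and the second as the $c_{1j}+\eta$.

Put $\theta=n^{-1/k}$ and $\bar m=(u_\emptyset^++u_\emptyset^-)/2$, and define
$$m_s=\bar m+\theta\Big[s\,u_\emptyset+\sum_{j=1}^J\big\{c_{sj}^+(u_{\{j\}}^+-u_\emptyset^+)+c_{sj}^-(u_{\{j\}}^--u_\emptyset^-)\big\}\Big].$$
For $n$ large this is a convex combination of members of $F$. It does not depend on the blocks with $c_{sj}=0$, so (1) applies to it.

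The mean of $Lm_s$ is $\ell_s=L\bar m+s\theta tp$. By (3) and Lemma 1(ii), its variance is at most $K\theta^2\Delta^2/R\le K\theta^2\rho^2$. Hence, for $n$ large, $T$ applied to $(X^*,m_s(X^*)+\sigma\varepsilon)$ lies within $21\rho$ of $\ell_s$ with probability at least $0.9$. It remains to show that the laws of these data for $s=0$ and $s=1$ are close.

Let $h(z)$ be the expected value at $z$ of the function $u^+$ computed from $W+\delta_z$. Apply Mecke's formula, and then (3) to this function of $W$ for each fixed $z$. This gives
$$\mathrm E\|u_{\{j\}}^+-h\|_{Z_j}^2\le HB^2/(JR).$$
For $l\ne j$, independence and (3) give the same bound for $\mathrm E\|u_{\{l\}}^\pm-u_\emptyset^\pm\|_{Z_j}^2$. By (4), we also have $\mathrm E\|u_{\{j\}}^+-u_{\{j\}}^-\|_{Z_j}^2\le\sigma^2/R$.

Put $g=(h-u_\emptyset^+,\,h-u_\emptyset^-)$, and note that $\eta\cdot g=u_\emptyset$. At each point $z$ of $Z_j$, replace the mean response $m_s(z)$ by
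$$\bar m(z)+\theta\,(c_{sj}+s\eta)\cdot g(z). \tag{6}$$
By the three bounds above and Lemma 2(i), this changes the vector of means on $X^*$ by an amount whose expected squared norm is at most $K\theta^2\sigma^2$. The law of the data therefore changes by at most $K\theta$ in total variation.

The functions $\bar m$ and $g$ in (6) are non-random. Given $Z$ and the outcome of the rule, the block indices $j$ of the points of $Z$ are independent and uniform on $\{1,\dots,J\}$. Consider a point $z$ that occurs $r\ge1$ times in $X^*$. A sufficient statistic for its responses is normal with variance one and mean
$$\zeta=\theta\sqrt r\,(c_{sj}+s\eta)\cdot g(z)/\sigma .$$
By (5), the first $k$ moments of $\zeta$ are the same for $s=0$ and $s=1$. Taylor's formula in $L^1$ for translates of the normal density shows that the two mixtures are at total variation distance at most $K(\theta\sqrt r)^{k+1}$.

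Sum over the points of $Z$ and use Lemma 2(i). The two laws of the data with means (6) are at distance at most
$$K\theta^{k+1}H\log^{k+1}n\le Kn^{-1/k}\log^{k+2}n .$$
For $n$ large, the original two laws are thus at distance less than $1/2$. The intervals $\ell_0\pm21\rho$ and $\ell_1\pm21\rho$ must then intersect. Hence $\theta tp\le42\rho$, and $t\le84n^{1/k}\rho$. $\square$

For a fixed problem, let $\alpha_C=\liminf_n\log(1/C_n)/\log n$, and define $\alpha_{\rm lin}$ and $\alpha_U$ in the same way from $U_n^{\rm lin}$ and $U_n$. These exponents lie in $[0,1/2]$ by Lemma 1. Letting $k\to\infty$ in Theorems 1 and 2 gives the following.

**Corollary** *Under Condition 1, $\alpha_C=\alpha_{\rm lin}\le\alpha_U\le2\alpha_C$.*

In the example with known design in the Introduction, $\alpha_C=0$ and $\alpha_U=1/2$. The corollary shows that such a gap disappears as soon as any fixed fraction $1-a$ of the design distribution is left unspecified.

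## 3 A smoother with an estimated window

We now show that the square in Theorem 2 is needed. Let $\sigma=1$, $N\ge32$ and $0<\delta\le1$, and let $\mu$ be uniform on the table $\{1,\dots,N\}\times\{0,1,\dots,N\}$. Let $F_{N,\delta}$ consist of the functions
$$m(i,j)=g(i,j)\quad(j\ge1),\qquad m(i,0)=\beta+\bar g(i),\qquad\text{where }\bar g(i)=\frac1N\sum_{j=1}^Ng(i,j),$$
subject to
$$|\beta|\le1,\qquad|g|\le1,\qquad\sum_{i=1}^N\max_j|g(i,j)|\le\delta N .$$
The target is $Lm=\beta$. The class is convex and symmetric, and Condition 1 holds with $B=2$.

One may think of the rows as strata, and of column 0 as a rare treatment group in which the covariate $j$ is not recorded. The constant $\beta$ is a parametric start for that group, and it is nearly correct in most strata.

**Theorem 3** *Let $0<a<1$.*

*(i) For $F_{N,\delta}$, we have $C_M\ge3/8$ whenever $M\le\delta N^2/8$. On the other hand, with an absolute constant $K_0$,*
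$$U_n\le K_0\,a^{-1/2}\big\{\delta+(N\log n/n)^{1/4}\big\}.$$

*(ii) For each $0<\gamma\le1/4$ there is a fixed problem satisfying Condition 1, with $F=-F$, such that for all $n\ge2$*
$$U_n\le K'n^{-\gamma}\log^3n,\qquad C_n\ge n^{-\gamma/(2-3\gamma)}/K' ,$$
*where $K'$ depends only on $a$ and $\gamma$.*

**Proof** *The conditional bound in (i).* Take $P=\mu$. By Markov's inequality, more than $\delta N$ observations fall in column 0 with probability at most $1/8$. By Chernoff's bound, some row contains at least $N/2$ observations with probability at most $N(e/4)^{N/2}\le1/8$.

Suppose that neither happens, and take $\beta=1/2$. In rows with no observation in column 0, take $g=0$. In the other rows, let $g$ vanish on the observed cells and equal a constant in $[-1,0]$ on the rest, chosen so that $\bar g(i)=-1/2$. Then $m\in F_{N,\delta}$ vanishes at every design point. The functions $m$ and $-m$ give the same conditional law, so the worst-case conditional risk is at least $1/2$. Hence $C_M\ge3/8$.

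*The unconditional bound in (i).* Put $\xi=(N\log n/n)^{1/2}$. We may assume that $\xi$ is below a small absolute constant, since otherwise $T=0$ suffices. Let $\mathcal X_i$ be row $i$ without its cell in column 0. From the first $n_1=\lfloor n/2\rfloor$ observations compute
$$\hat p_i=\frac N{n_1}\sum_{l\le n_1}1\{X_l\in\mathcal X_i\},\qquad\hat s_i=\frac N{n_1}\sum_{l\le n_1}1\{X_l\in\mathcal X_i\}(Y_l^2-1).$$
Their means are $p_i=NP(\mathcal X_i)$ and $s_i=N\int_{\mathcal X_i}g^2\,dP$. Since $P\ge a\mu$,
$$\tfrac a2\,\bar g(i)^2\le s_i\le p_i\max_jg(i,j)^2. \tag{7}$$

By Bernstein's inequality and a union bound, there is an absolute constant $K_2$ such that the following hold for all rows, with probability at least $1-1/n$:

- If $p_i>16$, then $\hat p_i>8$.
- If $p_i\le4$, then $\hat p_i\le8$.
- If $p_i\le16$, then $|\hat s_i-s_i|\le K_2\xi$.

Retain row $i$ if $\hat p_i\le8$ and $\hat s_i\le64\delta^2+K_2\xi$. Let $T$ be the average response of those observations in the second part of the sample that lie in column 0 of a retained row. Truncate $T$ to $[-1,1]$, and put $T=0$ if there are no such observations.

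On the event above, (7) shows that every row with $p_i\le4$ and $\max_j|g(i,j)|\le4\delta$ is retained. Each of these two conditions fails in at most $N/4$ rows, so at least $N/2$ rows are retained. Again by (7), every retained row has
$$\bar g(i)^2\le(2/a)(64\delta^2+2K_2\xi).$$
Given the first part of the sample, the number $\nu$ of averaged responses is binomial with mean at least $an/(8N)$. Thus $\mathrm E(1+\nu)^{-1/2}\le(8N/(an))^{1/2}$. Adding the bounds for bias and noise proves (i). The argument remains valid if $P$ has mass outside the table.

*Part (ii).* Let $\mathcal X$ be the disjoint union of the tables with $N_l=2^l$ and $\delta_l=N_l^{-3\gamma}$, for $l\ge5$. Let $\mu$ give table $l$ a mass $\pi_l$ proportional to $l^{-2}$, spread uniformly. Let $F$ be the product of the classes $F_{N_l,\delta_l}$, and put
$$Lm=\sum_lN_l^{-\gamma}\beta_l .$$
Condition 1.4 holds because $F$ is compact and metrisable, and $L$ is continuous, in the product topology.

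Given $n$, choose the least $l\ge5$ with $n\le N_l^{2-3\gamma}/8$. The conditional argument above, applied to table $l$, gives $C_n\ge\frac38N_l^{-\gamma}$. This is the stated lower bound.

For the upper bound, estimate each $\beta_l$ separately.

- If $N_l>n$, use zero. These terms contribute $O(n^{-\gamma})$ in total.
- If $n^{1/4}<N_l\le n$, use the estimator of (i), with $a\pi_l$ in place of $a$. Each term contributes
$$O(\log n)\,N_l^{-\gamma}\big\{N_l^{-3\gamma}+(N_l\log n/n)^{1/4}\big\}=O(n^{-\gamma}\log^2n).$$
- If $N_l\le n^{1/4}$, use $\beta_l=m(1,0)-N_l^{-1}\sum_{j\ge1}m(1,j)$ and replace each value by its cell mean, or by zero if the cell is empty. Each cell has probability at least $a\pi_l/(2N_l^2)$, so the error is $O(n^{-1/4}\log n)$.

There are at most $\log_2n$ terms of the last two kinds, and the bound follows. $\square$

In (i), fix a small $\delta$ and take $N$ of order $\delta^4n/\log n$. Then $U_n$ is of order at most $\delta$, while $C_M\ge3/8$ for $M$ up to order $n^2/\log^2n$. The sample size in Theorem 2(i) is therefore sharp up to logarithmic factors.

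In (ii), $\alpha_U/\alpha_C\ge2-3\gamma$, so the factor 2 in the corollary cannot be lowered. By Theorem 1, every linear smoother in that problem has worst-case unconditional risk at least $n^{-\gamma/(2-3\gamma)-o(1)}$. The near optimality of linear estimators over convex classes, which holds for every fixed design, thus fails unconditionally by a power of $n$.

**Remark** The constants in Theorems 1 and 2 do not depend on the dimension, so lower bounds from numerical analysis carry over to statistical estimators. Let $\mu$ be uniform on $[0,1]^d$, let $Lm=\int m\,d\mu$, and let $F$ consist of the functions whose partial derivatives of orders $0,\dots,r$ are continuous and bounded by one, where $r\ge1$. Hinrichs et al. (2017) proved that every deterministic rule using $M$ exact function values has worst-case error at least $c_r\min(1,dM^{-r/d})$. Averaging over the errors shows that $C_M$ obeys the same bound. For $a<1/2$, Theorem 2(i) then gives
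$$U_n\ge c\,\min\{1,\ d\,(n\log n)^{-2r/d}\},$$
with $c$ depending only on $r$, $a$ and $\sigma$. Small risk therefore requires a sample size that grows faster than exponentially in $d$.

Theorems 1 and 2 remain true if the errors may have any conditional distribution with mean zero and variance at most $\sigma^2$. Indeed, the smoother of Lemma 1 uses only these two moments, and enlarging the model can only increase $U_n$ and $U_n^{\rm lin}$. Theorem 3 does use the known error law, and we have not determined the sharp exponent in the larger model. Lemma 2 uses designs with atoms, so the results do not cover models in which the design density is also assumed bounded or smooth.
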